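\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithmic,algorithm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{definition}{Definition}
\newcommand{\PP}{\mathcal{P}}

\begin{document}
\title{Stable Recovery of Compressible Signals from Low Order Summaries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that compressible signals indexed by binary sequences are stably determined by their low order summaries, or marginals, with no assumption on the support or the signs. For every $p<1$, summaries of order $\mathrm{polylog}(k)$ determine every signal to within a constant times its best $k$-term approximation error in $\ell_p$. The order does not depend on the length of the sequences. In particular, for $p\leq 1/2$ order $1.58\log_2(4k)$ suffices, while order $\log_2 k$ is already needed for exactly sparse signals. The range $p<1$ is sharp, since $p=1$ requires order $\Omega(\sqrt{k})$. For nonnegative signals we give two constructive methods, Basis Pursuit and a sublinear time search. Both recover every distribution that obeys a Zipf law with exponent greater than one.
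\end{abstract}

\section{Introduction}
\label{sec:Intro}

Signals met in practice are rarely sparse. Their sorted entries typically decay like a power law, and a measurement system for Compressed Sensing (CS) must tolerate the resulting tail. For random matrices this is well understood \cite{CDD}. Much less is known when the matrix is dictated by the application. An important case was studied by Khajehnejad, Yoo, Anandkumar and Hassibi \cite{KYAH}. The $N=2^n$ entries of the signal are labeled by binary sequences, and each measurement is a \emph{summary} of order $d$, namely the sum of the entries whose labels show a given pattern on $d$ given bits. They proved that order $\log_2k+1$ suffices to recover every nonnegative $k$-sparse signal. The signals in their motivating application, market basket analysis, are only approximately sparse, and their guarantees do not cover them.

Two difficulties stand in the way. 1) Columns of the matrix are almost parallel when $n$ is much larger than $d$, so there is no restricted isometry property. 2) The null space contains vectors that have nearly half of their $\ell_1$ mass on a single entry. It is therefore unclear whether low order summaries identify even the largest entry of a power law signal.

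We show that they do. Our main result is an uncertainty principle (Theorem \ref{thm:main}). If all summaries of order $d$ of a vector $w$ vanish, then
\begin{equation}
\sum_b |w(b)|^{1/2}\;\geq\;(1+\sqrt2)^{(d+1)/2}\,\max_b|w(b)|^{1/2},
\label{eq:half}
\end{equation}
and for every $0<p<1$ there are constants $c_p,\alpha_p>0$ such that
\begin{equation}
\sum_b |w(b)|^{p}\;\geq\;\exp\big(c_p\,d^{1/\alpha_p}\big)\,\max_b|w(b)|^{p}.
\label{eq:allp}
\end{equation}
Neither bound depends on $n$. It follows that $\ell_p$ minimization stably recovers signals of sparsity $\exp(d^{\Omega_p(1)})$ for every $p<1$, whereas $\ell_1$ minimization fails on a signed signal with $8d^2+1$ nonzeros. For nonnegative signals the same inequalities give guarantees for Basis Pursuit and for a sublinear time algorithm. The order we obtain is optimal up to a constant factor for $p\leq1/2$, and up to a power for $1/2<p<1$. We do not know whether $\alpha_p=1$ is possible in the latter range.

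Several earlier results are closely related. Exact recovery of nonnegative sparse signals is the neighborliness of marginal polytopes, determined by Kahle \cite{Kahle}. To our knowledge, the best previous stability bound that is independent of $n$ comes from the partial identification method of Wigderson and Yehudayoff \cite{WY}; see also \cite{DOS}. It multiplies the tail by $k^{O(\log k)}$, which outgrows the decay of every power law. We reduce this factor to $O(k)$ for the entrywise error. Their bound also covers errors in the summaries themselves, which we do not treat. Lovett and Zhang \cite{LZ} and De, Saks and Tang \cite{DST} improved on \cite{WY} for population recovery, using statistics of entire noisy labels that are not available from low order summaries. The obstruction at $p=1$ is the approximate degree of the OR function \cite{NS,Spalek}.

\section{Measurement Structures}
\label{sec:measurements}

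We use the complete codebooks of \cite{KYAH}, and view a signal $x\in\mathbb{R}^N$ as a function of its label $b\in\{0,1\}^n$.

\begin{definition}
A summary of order $d$ is a set $C=\{b: b(S)=c\}$, where $S$ is a set of $d$ bits and $c\in\{0,1\}^d$. Its value on $x$ is $x(C)=\sum_{b\in C}x(b)$. The complete $(n,d)$ summary matrix $A$ has as rows the indicators of all $M=2^d\binom{n}{d}$ summaries of order $d$.
\end{definition}

Let $\PP_d$ be the space of real polynomials of degree at most $d$ on $\{0,1\}^n$, and write $x[P]=\sum_b x(b)P(b)$. The rows of $A$ span $\PP_d$. Hence $y=Ax$ determines $x[P]$ for every $P\in\PP_d$, and $Aw=0$ if and only if $w[P]=0$ for all such $P$. Whenever a bound below calls for $d\geq n$, one takes $d=n$ and observes the signal itself.

We write $\|x\|_p^p=\sum_b|x(b)|^p$, and $x_T$ for the vector that equals $x$ on $T$ and zero elsewhere. The best $k$-term approximation error is $\sigma_k(x)_p=\min_{|T|\leq k}\|x_{T^c}\|_p$. The following example is the one to keep in mind.

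\noindent\textbf{\emph{Market Baskets.}} Let $x(b)$ be the fraction of customers who buy exactly the bundle $b$ out of $n$ items. A summary is the fraction who buy a given combination of $d$ items and is indifferent to the rest. Suppose that the $j$th most popular bundle has frequency $O(j^{-s})$, a Zipf law with exponent $s>1$. Then $\|x\|_r$ is bounded independently of $n$ for every $r\in(1/s,1)$, although all $2^n$ entries may be nonzero and the popular bundles may be nearly identical.

\section{Recovery Algorithms}
\label{sec:Methods}

We consider three reconstruction methods. The first applies to all real signals, and the other two to nonnegative signals. Their guarantees are stated in terms of the following quantities, which are estimated in Section \ref{sec:bounds}.

\begin{definition}
\label{def:f}
Let $d<n$, let $0<p\leq1$, and let $A$ be the complete $(n,d)$ summary matrix.
\begin{enumerate}
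\item $f_p(n,d)$ is the minimum of $\|w\|_p^p/\|w\|_\infty^p$ over all $w\neq0$ with $Aw=0$.
\item $g(n,d,k)$ is the least $\Gamma$ such that $\|w_T\|_\infty\leq\Gamma\|w_{T^c}\|_1$ whenever $Aw=0$ and $|T|\leq k$. It is infinite if no such $\Gamma$ exists.
\end{enumerate}
\end{definition}

\subsection{$\ell_p$ Minimization}

The passage from null space conditions to error bounds is standard \cite{GN,CDD}. We record it for the two programs
\begin{align}
&\text{minimize } \|z\|_p \quad\text{subject to } Az=y, \label{eq:lp}\\
&\text{minimize } \sigma_k(z)_1 \quad\text{subject to } Az=y. \label{eq:tail}
\end{align}

\begin{thm}[Strong Recovery for $\ell_p$ Minimization]
\label{thm:lp}
Let $x$ be any real vector and let $y=Ax$. If $f_p(n,d)\geq 4k$, then every solution $\hat x$ of (\ref{eq:lp}) satisfies
\[\|\hat x-x\|_p^p\leq4\,\sigma_k(x)_p^p.\]
If $g(n,d,2k)\leq\Gamma$ with $\Gamma\geq1$, then every solution of (\ref{eq:tail}) satisfies $\|\hat x-x\|_\infty\leq2\Gamma\sigma_k(x)_1$.
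\end{thm}
\begin{proof}
Put $w=\hat x-x$, so that $Aw=0$, and let $T$ hold the $k$ largest entries of $x$ in magnitude. For (\ref{eq:lp}), the inequality $\|\hat x\|_p\leq\|x\|_p$ and the triangle inequality for $\|\cdot\|_p^p$ give $\|w_{T^c}\|_p^p\leq\|w_T\|_p^p+2\sigma_k(x)_p^p$. Also $\|w_T\|_p^p\leq k\|w\|_\infty^p\leq\frac14\|w\|_p^p$. Therefore $\|w\|_p^p\leq\frac12\|w\|_p^p+2\sigma_k(x)_p^p$.

For (\ref{eq:tail}), add to $T$ the $k$ largest entries of $\hat x$. Then $|T|\leq 2k$ and $\|w_{T^c}\|_1\leq2\sigma_k(x)_1$, and the definition of $g$ applies.
\end{proof}

These programs are not convex, and we do not claim that they can be solved efficiently. Nonnegativity removes this drawback.

\subsection{Basis Pursuit}

For $x\geq0$, the program used in \cite{KYAH} is
\begin{equation}
\text{minimize } \|z\|_1\quad\text{subject to } Az=y,~z\geq0.
\label{eq:bp}
\end{equation}
We analyze it through the Christoffel function of $x$ (see \cite{LPP}). For a prefix $u\in\{0,1\}^j$, let $x(u)$ be the sum of $x$ over the labels that begin with $u$. For an integer $l<n$, define
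\begin{equation}
\lambda(u)=\min\big\{x[P^2] : P\in\PP_l \text{ depends only on the first $j$ bits},~P(u)=1\big\}.
\label{eq:chris}
\end{equation}
This number can be computed from $y$ when $d\geq2l$. In the rest of this section we fix $0<r<1$ and put
\begin{equation}
p=\frac{2r}{1+r},\qquad \eta=\frac{\|x\|_r}{(f_p(n,l)-1)^{2/p}}.
\label{eq:eta}
\end{equation}
Note that $p<1$, and that $f_p\geq2$ because the entries of a null vector sum to zero.

\begin{lem}
\label{lem:chris}
If $x\geq0$, then $x(u)\leq\lambda(u)\leq x(u)+\eta$ for every prefix $u$.
\end{lem}
\begin{proof}
Let $P$ attain the minimum in (\ref{eq:chris}). Then $\lambda(u)=x(u)+e$, where $e=\sum_{v\neq u}x(v)P(v)^2\geq0$ and $v$ runs over $\{0,1\}^j$. Assume $e>0$. For any $Q\in\PP_l$ in the first $j$ bits, the polynomial $Q-Q(u)P$ vanishes at $u$. Optimality of $P$ in this direction gives
\[\sum_{v\neq u}x(v)P(v)Q(v)=e\,Q(u).\]
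Consider the vector with entry $-e$ at $u$ and entries $x(v)P(v)$ elsewhere, and pad its labels with zeros to length $n$. It is a nonzero null vector of the complete $(n,l)$ summary matrix. By Definition \ref{def:f} and H\"older's inequality,
\[(f_p(n,l)-1)\,e^p\leq\sum_{v\neq u}\big(x(v)P(v)^2\big)^{p/2}x(v)^{p/2}\leq e^{p/2}\Big(\sum_v x(v)^r\Big)^{1-p/2},\]
where we used $r=p/(2-p)$. Since $\sum_v x(v)^r\leq\|x\|_r^r$, the last factor is at most $\|x\|_r^{p/2}$. Hence $e\leq\eta$.
\end{proof}

\begin{thm}[Strong Recovery for Basis Pursuit]
\label{thm:bp}
Let $x\geq0$ and $d\geq2l+1$. Every feasible point $\hat x$ of (\ref{eq:bp}) satisfies
\[\|\hat x-x\|_1\leq2\|x\|_r^r\,(n\eta)^{1-r}.\]
\end{thm}
\begin{proof}
Fix a label $b$, let $P$ attain $\lambda(b)$, and let $h\in\PP_1$ be the Hamming distance to $b$. The polynomial $Q=(1-h)P^2$ lies in $\PP_d$, equals 1 at $b$, and is nonpositive elsewhere. By Lemma \ref{lem:chris},
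\[\hat x(b)\geq\hat x[Q]=x[Q]\geq x(b)-n\sum_{v\neq b}x(v)P(v)^2\geq x(b)-n\eta.\]
The vectors $x$ and $\hat x$ are nonnegative and have the same sum, so
\[\|\hat x-x\|_1=2\sum_b\big(x(b)-\hat x(b)\big)_+\leq2\sum_b\min(x(b),n\eta)\leq2\|x\|_r^r(n\eta)^{1-r}.\qedhere\]
\end{proof}

The program (\ref{eq:bp}) has $N$ variables. The next method avoids this cost, and also removes the factor $n$ from the error.

\subsection{Prefix Search}

Alg. \ref{alg:1} grows the labels one bit at a time and discards light prefixes, in the manner of \cite{DRWY}. The mass of a long prefix is not among the observations, so the algorithm uses $\lambda$ in its place.

\begin{algorithm}[h]
\caption{Prefix Search with threshold $\tau>0$}
\label{alg:1}
\begin{algorithmic}[1]
\STATE Start with a list that contains the empty prefix.
\STATE Replace each prefix in the list by its two one-bit extensions.
\STATE Compute $\lambda(u)$ from $y$ for each $u$ in the list, and delete $u$ if $\lambda(u)\leq2\tau$.
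\STATE Repeat steps 2 and 3 for a total of $n$ rounds.
\STATE Output $\hat x(b)=\lambda(b)$ for $b$ in the list, and $\hat x(b)=0$ otherwise.
\end{algorithmic}
\end{algorithm}

\begin{thm}[Strong Recovery for Prefix Search]
\label{thm:prefix}
Let $x\geq0$, $d\geq2l$ and $\tau\geq\eta$. After each round the list has at most $\|x\|_1/\tau$ members. The output satisfies
\[\|\hat x-x\|_\infty\leq2\tau,\qquad\|\hat x-x\|_1\leq\|x\|_r^r(2\tau)^{1-r}.\]
\end{thm}
\begin{proof}
By Lemma \ref{lem:chris}, every retained prefix has $x(u)>\tau$, which bounds the list. For a label in the final list, the error is at most $\tau<x(b)$. Any other label has a deleted prefix $u$, so $x(b)\leq\lambda(u)\leq2\tau$. In both cases the error is at most $\min(x(b),2\tau)\leq x(b)^r(2\tau)^{1-r}$.
\end{proof}

Each value of $\lambda$ is obtained from a linear system of size $O(M)$. Alg. \ref{alg:1} therefore uses $\mathrm{poly}(M,\|x\|_1/\tau)$ arithmetic operations.

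\section{Recovery Bounds}
\label{sec:bounds}

We now estimate the quantities of Definition \ref{def:f}, and then substitute the estimates in Theorems \ref{thm:lp}--\ref{thm:prefix}.

\begin{thm}[Uncertainty Principle for Summaries]
\label{thm:main}
Let $\rho=1+\sqrt2$ and $1\leq d<n$.
\begin{enumerate}
\item If $p\leq1/2$, then $f_p(n,d)\geq\rho^{(d+1)/2}$.
\item If $1/2<p<1$, then $f_p(n,d)\geq\exp(c_pd^{1/\alpha_p})$, where $c_p>0$ depends only on $p$, and $\alpha_p=1+\ln(1-p^{1/3})/\ln(p^{1/3})$.
\item If $\rho^{(d+1)/2}\geq2k$, then $g(n,d,k)\leq4k$.
\item Conversely, $f_p(n,d)\leq2^{d+1}$. If $n\geq ad^2$ for an integer $a\geq8$, then $f_1(n,d)\leq2+8/a$ and $g(n,d,ad^2+1)\geq a/4$.
\end{enumerate}
\end{thm}

For parts 1 and 3 we construct a norm on signals that is small on the null space, and that cannot increase when a signal is restricted to a summary of any order. Fix positive weights $\nu(b)$, and give the functions on $\{0,1\}^n$ the inner product $\langle u,v\rangle=\sum_b\nu(b)u(b)v(b)$. Put $\PP_j=\{0\}$ for $j<0$, and let $\Pi_q$ be the orthogonal projection onto $\PP_q\cap\PP_{q-1}^\perp$. Let $F_w$ be multiplication by $w/\nu$, and define
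\[R=\sum_{q=0}^n\rho^{-q}\,\Pi_q,\qquad H_w=RF_wR.\]
Exponential weights on the degree filtration also appear in quantum query complexity \cite{MR}. The operator $F_w$ is self-adjoint with eigenvalues $w(b)/\nu(b)$, and $\langle u,F_wv\rangle=w[uv]$. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_*$ for the trace norm.

\begin{lem}
\label{lem:restrict}
For every vector $w$ and every summary $C$, we have $\|H_{w_C}\|_*\leq\|H_w\|_*$. Consequently,
\[\|w\|_\infty\leq\|H_w\|_*\sum_b\nu(b).\]
\end{lem}
\begin{proof}
By fixing one bit at a time, we may assume that $C$ has order one. Let $m$ be multiplication by the indicator of $C$, and let $K=R^{-1}mR$. Then $K^2=K$, and
\begin{equation}
H_{w_C}=K^*H_wK,\qquad H_w=K^*H_wK+(I-K)^*H_w(I-K).
\label{eq:split}
\end{equation}

We first show that $\|2K-I\|\leq\rho$. For every function $u$,
\[\|R^{-1}u\|^2=\sum_q\rho^{2q}\|\Pi_qu\|^2=(\rho^2-1)\sum_{j\in\mathbb{Z}}\rho^{2j}\,\mathrm{dist}(u,\PP_j)^2.\]
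The operator $s=2m-I$ is an isometry that maps $\PP_j$ into $\PP_{j+1}$. Hence $\mathrm{dist}(su,\PP_{j+1})\leq\mathrm{dist}(u,\PP_j)$, and $\|R^{-1}su\|\leq\rho\|R^{-1}u\|$. This is the required bound on $2K-I=R^{-1}sR$.

With respect to the orthogonal decomposition $(\ker K)^\perp\oplus\ker K$,
\[K=\begin{pmatrix}I&0\\E&0\end{pmatrix}\]
for some $E$. Let $t=\|E\|$. On the plane spanned by a top pair of singular vectors of $E$, the operator $2K-I$ acts as $\left(\begin{smallmatrix}1&0\\2t&-1\end{smallmatrix}\right)$, whose norm is $t+\sqrt{1+t^2}$. This is at most $1+\sqrt2$, so $\|E\|\leq1$.

In the same decomposition, (\ref{eq:split}) reads
\[H_{w_C}=\begin{pmatrix}B_0&0\\0&0\end{pmatrix},\qquad H_w=\begin{pmatrix}B_0+E^*B_1E&-E^*B_1\\-B_1E&B_1\end{pmatrix}\]
for some $B_0$ and $B_1$. Deleting the off-diagonal blocks does not increase the trace norm, because it averages a matrix with its conjugate by $I\oplus(-I)$. Therefore
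\[\|H_w\|_*\geq\|B_0+E^*B_1E\|_*+\|B_1\|_*\geq\|B_0\|_*+(1-\|E\|^2)\|B_1\|_*\geq\|B_0\|_*.\]

For the second statement take $C=\{b\}$. Since $R1=1$, we have $\langle1,H_{w_C}1\rangle=w(b)$, while $\langle1,1\rangle=\sum\nu$.
\end{proof}

\begin{lem}
\label{lem:null}
If $Aw=0$, then $\|H_w\|_*\leq\rho^{-(d+1)}\|F_w\|_*$ and $\|H_w\|\leq\rho^{-(d+1)}\|F_w\|$.
\end{lem}
\begin{proof}
The hypothesis gives $\Pi_qF_w\Pi_{q'}=0$ whenever $q+q'\leq d$. Let $\pi$ be the Poisson kernel, the probability measure on $[0,2\pi)$ whose $j$th Fourier coefficient is $\rho^{-|j|}$. Over the complex numbers, $U_\phi=\sum_qe^{iq\phi}\Pi_q$ is unitary, and
\[\int e^{-i(d+1)\phi}\,U_\phi F_wU_\phi\,d\pi(\phi)=\sum_{q,q'}\rho^{-|q+q'-d-1|}\,\Pi_qF_w\Pi_{q'}=\rho^{d+1}H_w.\]
Both norms are convex and unitarily invariant, and the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}, parts 1 and 3]
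Let $Aw=0$. The two lemmas give
\[\|w\|_\infty\leq\rho^{-(d+1)}\Big(\sum_b\nu(b)\Big)\Big(\sum_b\frac{|w(b)|}{\nu(b)}\Big).\]
Taking $\nu=|w|^{1/2}+\epsilon$ and letting $\epsilon\to0$ proves (\ref{eq:half}). Part 1 follows because $f_p$ is nonincreasing in $p$.

For part 3, let $\beta=\rho^{-(d+1)}\leq1/(4k^2)$. Take $\nu=\beta|w|+\epsilon$ on $T$ and $\nu=|w|+\epsilon$ off $T$. Lemma \ref{lem:null} gives $\|H_w\|\leq1$, and $\|H_{w_{T^c}}\|\leq1$ since $\|R\|\leq1$. Their difference $H_{w_T}$ has rank at most $k$, and thus has trace norm at most $2k$. Applying Lemma \ref{lem:restrict} to $w_T$ and letting $\epsilon\to0$,
\[\|w_T\|_\infty\leq2k\big(\|w_{T^c}\|_1+\beta k\|w_T\|_\infty\big)\leq2k\|w_{T^c}\|_1+\tfrac12\|w_T\|_\infty.\qedhere\]
\end{proof}

Part 2 needs a different argument, which refines the halving of the support used in \cite{WY}. We begin with a summary of high order that has a large value, and repeatedly lower its order by inclusion and exclusion. Because $p<1$, the values of the terms decay faster than their number grows.

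\begin{proof}[Proof of Theorem \ref{thm:main}, part 2]
Let $Aw=0$ and $\|w\|_\infty=1$. Put $Z=\|w\|_p^p\geq2$ and $\mu(C)=\sum_{b\in C}|w(b)|^p$, so that $|w(C)|^p\leq\mu(C)$. Let
\[\theta=p^{1/3},\qquad\delta=(\theta^{-2}-\theta^{-1})/3\in(0,1).\]
Choose $a_*\geq3$, depending only on $p$, such that $a_*^{-\theta}\leq1/2$ and $\ln(1/\delta)\leq\delta\theta\ln a_*$. Call a pair $(a,L)$ \emph{admissible} if some summary $C$ of order at most $aL$ has $|w(C)|^p\geq Ze^{-L}$.

\smallskip
\noindent\emph{Claim. If $(a,L)$ is admissible, $a\geq a_*$ and $\delta L\geq\ln(a/\delta)$, then $(a^\theta,L')$ is admissible, where $L'=L/(1-\theta)$.}
\smallskip

After complementing bits, the given summary is $\{b: b(S)=0\}$ with $|S|\leq aL$. Put $\gamma=a^{-\theta}$. A \emph{term} is a pair $(D,U)$, where $D$ is a summary and $U$ is a set of bits that $D$ leaves free. Its value is $w(D\cap\{b(U)=0\})$. A term is \emph{final} if $U=\emptyset$ or $\mu(D)<Ze^{-L'}$.

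Start from $(\{0,1\}^n,S)$. To expand a term that is not final, let $i$ be the least element of $U$, let $U'=U\setminus\{i\}$, and let $D_0$ and $D_1$ be the parts of $D$ on which bit $i$ is 0 and 1.
\begin{enumerate}
\item If $\mu(D_1)>\gamma\mu(D)$, replace the term by $(D_0,U')$.
\item Otherwise, replace it by $(D,U')$ minus $(D_1,U')$.
\end{enumerate}
Both rules preserve the value. Thus the value of the given summary is a signed sum of values of final terms.

A final term is determined by the set of bits that it fixes to 1. Fixing such a bit multiplies $\mu(D)$ by at most $\gamma$, and just before the last of them $\mu(D)\geq Ze^{-L'}$. So there are at most $t=1+L'/(\theta\ln a)$ such bits, and the number of final terms is at most
\[\sum_{j\leq t}\binom{|S|}{j}\leq\Big(\frac a\delta\Big)^t\Big(1+\frac\delta a\Big)^{aL}.\]
The logarithm of the right side is at most
\[\ln\frac a\delta+\frac{L'}{\theta}+\frac{L'\ln(1/\delta)}{\theta\ln a}+\delta L\leq(\theta^{-1}+3\delta)L'=\theta^{-2}L'.\]
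Hence some final term $(D,U)$ has a value $v$ with
\[|v|^p\geq Ze^{-L-p\theta^{-2}L'}=Ze^{-L-\theta L'}=Ze^{-L'}.\]
For this term $\mu(D)\geq|v|^p\geq Ze^{-L'}$, so $U=\emptyset$ and $v=w(D)$. Each bit fixed in $D$, by either rule, multiplied $\mu$ by at most $1-\gamma\leq e^{-\gamma}$. The order of $D$ is therefore at most $L'/\gamma=a^\theta L'$, which proves the claim.

To start the iteration, let $a_0=(2Z)^{1/(1-p)}$. At most $Za_0^p\leq a_0$ labels have $|w(b)|\geq1/a_0$. The remaining entries have total magnitude at most $Za_0^{p-1}=1/2$. Take a label with $|w(b)|=1$, and separate it from each of the other large labels by one bit. This gives a summary of order at most $a_0$ with $|w(C)|\geq1/2$. So $(a_0,L_0)$ is admissible for $L_0=\delta^{-1}\ln(a_0/\delta)\geq\ln(2Z)$.

Apply the claim to $a_j=a_0^{\theta^j}$ and $L_j=L_0(1-\theta)^{-j}$ until the first $J$ with $a_J<a_*$. The condition $\delta L_j\geq\ln(a_j/\delta)$ holds throughout. If $J\geq1$ then $\theta^{J-1}\ln a_0\geq1$, so $(1-\theta)^{-(J-1)}\leq(\ln a_0)^{\alpha_p-1}$. In all cases we obtain a summary with nonzero value whose order is at most $a_*L_J=O_p((\ln Z)^{\alpha_p})$. Since $Aw=0$, this order exceeds $d$.
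\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}, part 4]
The $\pm1$ parity function on a subcube of dimension $d+1$ is a null vector, so $f_p\leq2^{d+1}$.

The other two bounds use a variant of the dual polynomial of \cite{Spalek}. Let $\Lambda=\{0,1\}\cup\{aj^2:1\leq j\leq d\}$. For $t\in\Lambda$, let $m_t$ be proportional to $\prod_{t'\in\Lambda\setminus\{t\}}(t-t')^{-1}$, with $m_0=1$. These are the weights of a divided difference on $d+2$ nodes, so they annihilate univariate polynomials of degree at most $d$. Let $w$ spread $m_t$ evenly over the labels of Hamming weight $t$ that are supported on the first $ad^2$ bits. The average of any $P\in\PP_d$ over these labels is a polynomial of degree at most $d$ in $t$, so $Aw=0$. Moreover,
\[|m_{aj^2}|=\frac1{aj^2-1}\prod_{i\neq j}\frac{i^2}{|i^2-j^2|}=\frac1{aj^2-1}\cdot\frac{2(d!)^2}{(d-j)!\,(d+j)!}\leq\frac2{aj^2-1}.\]
Let $T$ consist of the $ad^2+1$ labels of weight at most one in the support of $w$. Then $w(0)=1$, $\|w_{T^c}\|_1\leq4/a$ and $|m_1+1|\leq4/a$. Both bounds follow.
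\end{proof}

Theorem \ref{thm:main} has the following consequences. In each case the number of measurements is $M\leq(2\log_2N)^d$.

\medskip
\noindent\textbf{\emph{$\ell_p$ Minimization.}} The guarantee $\|\hat x-x\|_p^p\leq4\sigma_k(x)_p^p$ holds for all real signals as soon as
\begin{equation}
d\geq1.58\log_2(4k)\quad\text{if } p\leq\tfrac12,\qquad d\geq\big(c_p^{-1}\ln(4k)\big)^{\alpha_p}\quad\text{if } \tfrac12<p<1.
\label{eq:order}
\end{equation}
The parity vector shows that $d>\log_2k$ is necessary for any decoder, unless $d=n$. Under the first condition in (\ref{eq:order}), the program (\ref{eq:tail}) achieves
\[\|\hat x-x\|_\infty\leq16k\,\sigma_k(x)_1.\]
The factor $k$ here is optimal up to $O(d^2)$. Indeed, in the construction of part 4, the signals $w_T$ and $-w_{T^c}$ have the same summaries, and the first is $k$-sparse for $k=ad^2+1$. Any guarantee of the form $\Gamma\sigma_k(x)_1$ therefore has $\Gamma\geq(k-1)/(4d^2)$, and a constant $\Gamma$ requires $d=\Omega(\sqrt k)$ when $n\geq k$. Taking $a=8$ shows that $\ell_1$ minimization without a sign constraint fails on $w_T$.

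\medskip
\noindent\textbf{\emph{Basis Pursuit.}} Let $x$ be a probability distribution with $\|x\|_r\leq k$ for some $r<1$. Let $p$ be as in (\ref{eq:eta}), and set $\alpha_p=1$ when $p\leq1/2$, that is, when $r\leq1/3$. By Theorem \ref{thm:bp}, Basis Pursuit achieves $\|\hat x-x\|_1\leq\epsilon\leq1/2$ with
\begin{equation}
d=O_r\big(\log^{\alpha_p}(nk/\epsilon)\big).
\end{equation}
Here $n=\log_2N$, so the order depends on $N$ only through $\log\log N$.

The hypothesis bounds the R\'enyi entropy of order $r<1$, and it cannot be replaced by a bound on the Shannon entropy. To see this, take $w$ from part 4 with $a=\lfloor n/d^2\rfloor$. Its positive and negative parts have the same summaries and disjoint supports. The positive part is a unit mass at 0 together with a remainder of mass at most $4/a$. By Carath\'eodory's theorem, the remainder can be moved onto at most $(n+1)^d$ of its labels without changing any summary. After normalization we obtain a distribution that cannot be recovered, and whose Shannon entropy tends to zero whenever $d^3\log n=o(n)$.

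\medskip
\noindent\textbf{\emph{Prefix Search.}} For the same distributions, take $2\tau=(\epsilon/k^r)^{1/(1-r)}$ in Theorem \ref{thm:prefix}. Alg. \ref{alg:1} then achieves $\ell_1$ error $\epsilon$ with
\begin{equation}
d=O_r\big(\log^{\alpha_p}(k/\epsilon)\big),
\end{equation}
in $(\log N)^{O_r(d)}$ operations. In particular, a Zipf law with any exponent $s>1$ is recovered to any fixed accuracy from summaries of \emph{constant} order, in time polynomial in $\log N$. For $s>3$ the order grows only as $\log(1/\epsilon)$.

\medskip
\noindent\textbf{\emph{Noisy Labels.}} Part 3 also bears on population recovery. Let $\mathcal{T}_t$ multiply the degree $j$ part of a function by $t^j$. For $|t|\leq1$, this is the effect of flipping each bit independently with probability $(1-t)/2$. Let $v$ be $k$-sparse with $k\geq2$, and let $d=\lceil1.58\log_2(2k)\rceil$. By part 3 and the Hahn--Banach theorem, some $P\in\PP_d$ with $\|P\|_\infty\leq4k$ equals 1 at the largest entry of $v$ and 0 on the rest of its support. For each $b$, the value $(\mathcal{T}_tP)(b)$ is a polynomial of degree at most $d$ in $t$ that is bounded by $4k$ on $[-1,1]$. Chebyshev's growth bound gives $\|\mathcal{T}_{1/t}P\|_\infty\leq4k(2/t)^d$ for $0<t\leq1$. Since $v[P]=(\mathcal{T}_tv)[\mathcal{T}_{1/t}P]$,
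\begin{equation}
\|\mathcal{T}_tv\|_1\geq k^{-O(\log(2/t))}\,\|v\|_\infty.
\end{equation}
The exponent of $k$ in the guarantee of \cite{DST} is $\tilde O(t^{-4})$. The parity vector on $\log_2k$ bits has $\|\mathcal{T}_tv\|_1=k\,t^{\log_2k}\|v\|_\infty$, so the logarithmic exponent is optimal up to a constant for $t\leq1/4$.

\end{document}
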